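# Global Convergence of Linear Q-Learning under Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost-supermartingale arguments show that Q-learning with linear function approximation approaches a bounded set when its behavior policy is nearly greedy. Inside that set it can retain a suboptimal policy forever, even if the features represent the optimal action values $q_*$ exactly. We prove that changing only the behavior policy removes this failure. The new policy trains a second copy of the weights on the same transitions, occasionally resets that copy at random, and acts $\epsilon$-greedily on the larger of the two estimates. With this policy and sufficiently excited features, the original Q-learning iterates converge almost surely to $q_*$ whenever $q_*$ lies in the span of the features. This holds for every discount factor and initial weight, without Bellman completeness, projection, target networks, or regularization. We also obtain almost sure rates, high probability bounds, $L^p$ rates, and robustness to approximation error. The burn-in is exponential in the number of features, which no algorithm can avoid under our assumptions.

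## 1. Introduction

Almost supermartingales (Robbins and Siegmund, 1971) are a standard route to convergence proofs in reinforcement learning (RL). The route is direct when the mean ODE of the algorithm is globally asymptotically stable (GAS). Linear Q-learning lacks this property and can diverge (Baird, 1995). Meyn (2024) showed that a nearly greedy behavior policy keeps it bounded. Liu, Xie, and Zhang (2025, 2026) then obtained rates of convergence to a ball, the second time by extending the Robbins-Siegmund theorem to a non-summable zero-order term.

These results do not say whether the algorithm learns anything, because the ball does not shrink as the features improve. Mehta and Meyn (2026) list a guarantee of convergence as an open problem and identify an obstacle. Even when $q_*$ is *realizable*, meaning that it lies in the span of the features, the mean ODE can have a second equilibrium. They conclude that convergence needs much more structure. We show that the behavior policy can supply what is missing. There are two contributions.

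(i) We prove global convergence, with rates, for two stochastic approximation iterates that share their data and attract each other, when one of them is occasionally reset. No GAS ODE and no mixing condition is required.

(ii) We give a behavior policy under which any two linear Q-learners attract each other. Together with (i), this proves that unmodified linear Q-learning converges to $q_*$ under realizability (Theorem 6).

The mechanism is simple to describe. Under realizability, the optimal weight is an equilibrium for *every* data distribution, so a learner near it hardly moves. If two learners must merge and one is near the optimum, the other has to come to it. One fortunate reset therefore pulls the main learner to the optimum, and later resets cannot pull it away. The two learners are never scored or compared, and no weights are copied.

Regarding (i), global convergence theorems for stochastic approximation usually rest on a GAS ODE (e.g., Borkar et al., 2025). Liu et al. (2026) drop that assumption and conclude convergence to a set. Our theorems permit spurious attractors and still give convergence to one point.

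Regarding (ii), earlier global convergence theorems for the unmodified update use special features or assume a contraction-type property of the problem (Melo et al., 2008; Chen et al., 2022; Lee and Lim, 2026). To our knowledge, ours is the first for general realizable features and every discount factor.

## 2. Background

Let $\{z_j\}$ be non-negative and adapted to a filtration $\{\mathcal F_j\}$, and write $\mathbb E_j$ for the corresponding conditional expectation. Liu et al. (2026) study

$$\mathbb E_j[z_{j+1}]\le(1-\alpha T_j)z_j+\xi T_j,\tag{RS-Special}$$

where $\alpha,\xi>0$ and the deterministic $T_j\in(0,1)$ satisfy $\sum T_j=\infty$ and $\sum T_j^2<\infty$. They prove that $\limsup z_j\le\xi/\alpha$ almost surely, provided $|z_{j+1}-z_j|\le CT_j(z_j+1)$.

In realizable problems we will find that the non-summable term switches off near zero:

$$\mathbb E_j[z_{j+1}]\le(1-T_j)z_j+\xi T_j\mathbf 1\{z_j>r^2\}+CT_j^2.\tag{RS-Gated}$$

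This still does not force convergence, since $z_j\equiv\xi>r^2$ satisfies it. Something must carry the process below $r^2$ and keep it there. Section 3 gives the estimate that controls each stage of this passage, and Section 4 supplies the mechanism.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\mathcal B(B)$ is the closed ball of radius $B$ about $0\in\mathbb R^d$. The letters $C$ and $c$ denote positive constants that may change between lines.

## 3. A Nonasymptotic Bound for Stopped Almost Supermartingales

The following bound only needs its hypotheses up to a stopping time. Its proof uses the moment generating function method, as in Chen et al. (2025).

**Theorem 1.** *Let $T_j\in(0,T]$ be deterministic with $T\le1$, and put $\tau_j=\sum_{i<j}T_i$. Let $\sigma$ be a stopping time, let $\xi\ge0$ be $\mathcal F_0$-measurable, and let $G\ge1$. Suppose that on $\{j<\sigma\}$,*

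$$\mathbb E_j[z_{j+1}]\le(1-T_j)z_j+\xi T_j+GT_j^2,\qquad |z_{j+1}-\mathbb E_j[z_{j+1}]|\le GT_j(\sqrt{z_j}+T_j).$$

*Then for every $j$ and $\ell>0$,*

$$\Pr\Big(j\le\sigma,\ z_j>e^{-\tau_j/2}z_0+2\xi+4G^2T(1+\ell)\ \Big|\ \mathcal F_0\Big)\le e^{-\ell}.$$

**Proof.** Let $s=1/(2G^2T)$. On $\{j<\sigma\}$, Hoeffding's lemma gives

$$\ln\mathbb E_j[e^{sz_{j+1}}]\le s\,\mathbb E_j[z_{j+1}]+s^2G^2T_j^2(z_j+T_j^2)\le s\big[(1-T_j/2)z_j+T_j(\xi+2GT)\big].$$

Define $m_0=z_0$ and $m_{j+1}=(1-T_j/2)m_j+T_j(\xi+2GT)$. Then $m_j\le e^{-\tau_j/2}z_0+2\xi+4GT$.

The variables $M_j=e^{s(z_j-m_j)}\mathbf 1\{j\le\sigma\}$ satisfy $M_0=1$ and $\mathbb E_j[M_{j+1}]\le M_j^{1-T_j/2}$. Jensen's inequality and induction give $\mathbb E_0[M_j]\le1$. Markov's inequality at level $e^\ell$ completes the proof. ∎

## 4. Stochastic Approximation

Consider two iterates in $\mathbb R^d$ driven by the same data:

$$w_{t+1}=w_t+\alpha_tH(w_t,Y_{t+1}),\qquad u_{t+1}=u_t+\alpha_tH(u_t,Y_{t+1}).\tag{SA}$$

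The main iterate starts at a deterministic $w_0$ and is never reset. At each reset time $t_k$, the *twin* $u_{t_k}$ is replaced by a fresh, independent sample from a fixed distribution. The filtration $\mathcal F_t$ contains everything observed up to time $t$, including $u_t$. The law of $Y_{t+1}$ may depend on this whole history.

**Assumption LR.** The learning rate is $\alpha_t=C_\alpha/(t+3)^\nu$ with $\nu\in(0,1)$. The reset times are $t_k=k^\beta$, $k\ge0$, for an integer $\beta>1/(1-\nu)$.

For example, with $\nu=0.6$ one may reset at the perfect cubes. We call $[t_k,t_{k+1}]$ *phase $k$*.

**Assumption 4.1.** There are $w_*\in\mathbb R^d$ and $L\ge\max\{1,\|w_*\|\}$ such that, for all $v,v',y$,

$$\|H(v,y)-H(v',y)\|\le L\|v-v'\|,\qquad\|H(w_*,y)\|\le L.$$

We track the two errors, the distance between the iterates, and a Lyapunov function:

$$e_t=\|w_t-w_*\|,\qquad\tilde e_t=\|u_t-w_*\|,\qquad g_t=\|w_t-u_t\|,\qquad z_t=e_t^2+L^2g_t^2.$$

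**Assumption 4.2.** There are an integer $n\ge1$, a radius $r\in(0,1]$, and $\eta\in[0,L]$ with the following property. Put

$$h_t(v)=\mathbb E_t\sum_{i=1}^nH(v,Y_{t+i}),\qquad\mathrm{err}_t=L\alpha_t(1+e_t^2+g_t^2).$$

Whenever $(t,t+n]$ contains no reset time:

- (A1) $\|h_t(w_*)\|\le L\eta$.
- (A2) $\langle w_t-u_t,\,h_t(w_t)-h_t(u_t)\rangle\le-2g_t^2+\mathrm{err}_t$.
- (A3) $\langle w_t-w_*,\,h_t(w_t)-h_t(w_*)\rangle\le-2e_t^2+Le_t\big(g_t+\eta+\mathbf 1\{e_t>r\}\big)+\mathrm{err}_t$.

Condition (A1) makes $w_*$ an approximate equilibrium at all times, and (A2) makes the iterates attract each other. Once they have merged, (A3) gives an inward drift near $w_*$ and far from it. It allows other attractors in between. A further, optional condition improves the rates.

- (A4) When $e_t,g_t\le r$, (A3) holds with $g_t$ deleted from the parentheses.

In this section and Appendix A, constants depend only on $L,n,r,C_\alpha,\nu,\beta$, and on $B$ where it appears. The exponent $\theta\in(0,1]$ is such a constant, and **$\theta=1$ under (A4)**.

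**Theorem 2 (Almost Sure Convergence Rate for SA).** *Let Assumptions LR, 4.1, and 4.2 hold with $\eta=0$, and draw the resets from $N(0,I)$. Then*

$$\|w_t-w_*\|=O\big(t^{-\theta\nu/2}\ln^Ct\big)\quad\text{a.s.}$$

**Theorem 3 (Concentration for SA).** *Let Assumptions LR, 4.1, and 4.2 hold. Draw the resets uniformly from $\mathcal B(B)$, where $B>0$ and $B\ge\|w_*\|$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|w_t-w_*\|\le C\Big(\eta+\sqrt{\alpha_t\ln\tfrac{t+3}{\delta}}\Big)^{\theta}\qquad\text{for all }t\ge C_0^{\,d}\,\ln^{C_0}(3/\delta).$$

*The constant $C_0$ may also depend on $\|w_0\|$.*

**Corollary 4 ($L^p$ Convergence Rates for SA).** *Under the conditions of Theorem 3, $\limsup_t\|w_t-w_*\|\le C\eta^\theta$ almost surely. Moreover, for every $p\ge1$,*

$$\big(\mathbb E\|w_t-w_*\|^p\big)^{1/p}\le C\eta^\theta+O\big((\alpha_t\ln t)^{\theta/2}\big).$$

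The proofs rest on a description of one phase. For fixed $\delta\in(0,1)$, put

$$\varphi_k=\alpha_{t_k}\ln\tfrac{t_k+3}{\delta},\qquad D_k=1+z_{t_k},\qquad\psi_k=e_{t_k}^2+\eta^2+\varphi_k.$$

**Lemma 5.** *Under Assumptions LR, 4.1, and 4.2, there are constants $C,c,\theta$ and $\kappa\ge1$ such that, with probability at least $1-\delta/2$, every $k\ge C$ with $\varphi_k\le c$ has the following properties.*

*(a) We have $e_t^2\le CD_k$ throughout phase $k$, and $e_{t_{k+1}}^2\le C(1+D_k\varphi_k)$.*

*(b) If $D_k^\kappa\big(\min\{e_{t_k}^2,\tilde e_{t_k}^2\}+\eta^2+\varphi_k\big)\le c$, then $e_{t_{k+1}}^2\le C(\eta^2+D_k\varphi_k)$.*

*(c) If $D_k^\kappa\psi_k\le c$, then $e_t^2\le CD_k^\kappa\psi_k^\theta$ throughout phase $k$.*

Part (b) is the central step: it is enough that *either* iterate starts near $w_*$. Lemma 5 and Corollary 4 are proved in Appendix A.

Since $D_{k+1}\le C(1+e_{t_{k+1}}^2+\|u_{t_{k+1}}\|^2)$, part (a) also gives

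$$D_{k+1}\le\tfrac12D_k+C\big(1+\|u_{t_{k+1}}\|^2\big)\tag{1}$$

once $\varphi_k$ is below a constant.

**Proof of Theorem 2.** Work on the event of Lemma 5. Almost surely $\|u_{t_k}\|^2=O(\ln k)$, so (1) gives $D_k=O(\ln k)$. As $\varphi_k$ decays polynomially, (a) gives $e_{t_k}\le C$ for all large $k$.

For any fixed $\rho\in(0,1)$, almost surely infinitely many resets satisfy $\tilde e_{t_k}\le\rho$. At all large such $k$ we have $D_k\le C$. Choosing $\rho$ small enough, (b) applies at these $k$ and yields

$$e_{t_{k+1}}^2\le CD_k\varphi_k.$$

Since $D_{k+1}^\kappa(D_k\varphi_k+\varphi_{k+1})\to0$, for large $k$ this bound implies the hypotheses of (b) and (c) in the next phase. By induction they hold in all later phases, and (c) gives the stated rate. This happens with probability at least $1-\delta/2$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 3.** Work on the event of Lemma 5. Choose $k_0\le C\ln^C(3/\delta)$ so that all $k\ge k_0$ are covered by the lemma and have $\varphi_k$ below a sufficiently small constant.

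The bound $1+e_{t+1}\le(1+L\alpha_t)(1+e_t)$ gives $\ln D_{k_0}\le C_0(1+t_{k_0})$. By (1), there is a deterministic $k_1\le C_0\ln^{C_0}(3/\delta)$ with $D_k\le C$ for all $k\ge k_1$.

Choose a constant $\rho\le2B$ such that, for these $k$, $D_k^\kappa\cdot3\rho^2$ is at most the threshold $c$ of Lemma 5. Next choose a small constant $\eta_0$. We take $\eta_0$ and the bound on $\varphi_k$ so small that, when $\eta\le\eta_0$, each of $\eta^2$, $\varphi_k$, and the right side of the conclusion of (b) is at most $\rho^2$.

If $\eta>\eta_0$, the claim follows from (a) by enlarging $C$. Assume therefore that $\eta\le\eta_0$.

Shrinking $\mathcal B(B)$ toward $w_*$ by the factor $\rho/(2B)$ shows that each reset has $\tilde e_{t_k}\le\rho$ with probability at least $p_0=(\rho/2B)^d$. Except with probability $\delta/2$, this happens in one of the $\lceil p_0^{-1}\ln(2/\delta)\rceil$ phases starting from $k_1$. By (b) and induction, every later phase starts with

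$$e_{t_k}^2\le C(\eta^2+\varphi_{k-1})\le\rho^2.$$

Part (c) then applies in all those phases. Finally, $\varphi_{k-1}+\varphi_k\le C\alpha_t\ln\frac{t+3}{\delta}$ for $t$ in phase $k$, and $t_k=k^\beta$ gives the stated burn-in. ∎

## 5. Applications in Reinforcement Learning

**Problem Setup.** Consider a Markov decision process (MDP) with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernel $p$, rewards in $[-1,1]$, and discount factor $\gamma\in(0,1)$. Let $q_*$ be its optimal action-value function, and put $\mathrm{gap}(s,a)=\max_bq_*(s,b)-q_*(s,a)$.

The features satisfy $\|x(s,a)\|\le1$. Write $q_w(s,a)=x(s,a)^\top w$ and $V_w(s)=\max_aq_w(s,a)$. The algorithm is

$$w_{t+1}=w_t+\alpha_t\big(R_{t+1}+\gamma V_{w_t}(S_{t+1})-q_{w_t}(S_t,A_t)\big)x(S_t,A_t).\tag{linear Q-learning}$$

Call a behavior policy *monotone* if it never makes an action more likely than another action with a strictly larger value of $q_{w_t}$. This class contains $\epsilon$-greedy, softmax, and Meyn's tamed Gibbs policy, with any parameter schedules. It also contains the sparsemax variant suggested by Liu et al. (2026). The next example shows that the obstacle found by Mehta and Meyn (2026) affects the whole class.

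**Example 1 (Monotone policies fail under realizability).** Take $d=1$, three states, and $|\mathcal A|\ge16/\gamma^2$. Under every action, state 1 leads to 2, state 2 leads to 3, and state 3 leads to 1 or 3 with equal probability. Set $x(1,\cdot)=\gamma/2$ and $x(2,1)=1$, and let all other features be zero.

Give the pair $(s,a)$ the reward $x(s,a)-\gamma\,\mathbb E[\max_bx(S',b)\mid s,a]$. Then $q_*=x$, so $w_*=1$. For $S_0=1$, $w_0=-1/2$, non-increasing learning rates, and every monotone policy,

$$\Pr(w_t<0\text{ for all }t)\ge1-144\sum_t\alpha_t^2.$$

On this event the greedy action in state 2 is always suboptimal.

**Proof.** We may assume $\alpha_t<1/12$, since otherwise the bound is trivial. For $w<0$, state 1 changes $w$ by $-\alpha_t\gamma^2(1+w)/4$. In state 2, action 1 has probability at most $1/|\mathcal A|$ and changes $w$ by $\alpha_t(1-w)$. No other step changes $w$. In particular, $w\ge-1$ as long as it has stayed negative.

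Let $W$ and $W'$ be the weights at successive visits to state 1, and let $\alpha$ be the learning rate at the first visit. If $W\le-1/4$, the weight moves by at most $3\alpha$ between the visits and stays negative. If also $W>-1/2$, the conditional mean of $W'-W$ is at most $-\alpha\gamma^2/8+2\alpha/|\mathcal A|\le0$.

Hence $(\max\{W+1/2,0\})^2$ increases in conditional mean by at most $9\alpha^2$ per visit, until $W>-1/4$. It starts at zero and exceeds $1/16$ at that time. Optional stopping gives the bound. ∎

**Behavior Policy.** Keep a twin $u_t$ that follows (linear Q-learning) on the same transitions and is reset as in Section 4. Take a uniformly random action with probability $\epsilon$. Otherwise take

$$\hat A_t\in\arg\max_a\ \max\{q_{w_t}(S_t,a),\,q_{u_t}(S_t,a)\},\tag{twin policy}$$

with ties broken by a fixed rule. The twin affects $w_t$ only through the choice of actions. It doubles the memory and the cost of a step.

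**Assumption 5.1 (Excitation).** There are $N\ge1$ and $\lambda>0$ such that

$$\mathbb E\sum_{i<N}x(S_i,A_i)x(S_i,A_i)^\top\succeq N\lambda I$$

from every initial state, under every history-dependent policy that gives each action probability at least $\epsilon/|\mathcal A|$.

**Assumption 5.2 (Near ties are rare).** Let $\mathcal N_\rho=\{s:0<\mathrm{gap}(s,a)\le\rho\text{ for some }a\}$. Then $\sup_{s,a}p(\mathcal N_\rho\mid s,a)\to0$ as $\rho\to0$.

Both assumptions hold in the setting of Liu et al. (2026), which has a finite MDP that is irreducible under the uniform policy, full-rank features, and $\epsilon>0$. There, every state-action pair is visited within $|\mathcal S|$ steps with probability bounded below, and $\mathcal N_\rho$ is empty for small $\rho$. Assumption 5.2 also holds whenever the transitions have uniformly bounded densities with respect to a finite measure, because $\mathcal N_\rho$ decreases to the empty set.

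**Theorem 6 (Convergence of Linear Q-Learning).** *Let Assumptions LR, 5.1, and 5.2 hold. Run (linear Q-learning) under the twin policy with $\epsilon<1-\gamma^2$, from any $w_0$.*

*(a) Suppose $q_*=q_{w_*}$ for some $w_*$, and draw the resets from $N(0,I)$. Then $w_t\to w_*$ almost surely, at the rate in Theorem 2.*

*(b) Without assuming realizability, draw the resets uniformly from $\mathcal B(B)$, and let $w_*$ attain*

$$\eta=\min_{\|w\|\le B}\|q_w-q_*\|_\infty.$$

*Then the conclusions of Theorem 3 and Corollary 4 hold.*

*If every state has a unique optimal action, then $\theta=1$. The constants depend on the MDP and the features only through $\gamma,N,\lambda$, the rate in Assumption 5.2, and a bound on $\|w_*\|$.*

In (a), no parameter of the algorithm depends on the unknown MDP. In a finite MDP, the greedy policy of $w_t$ is almost surely optimal from some time on. The same holds in (b) when $\eta$ is small enough. Table 1 compares Theorem 6 with earlier results.

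| Work | Behavior policy | Structural condition | Limit |
|---|---|---|---|
| Melo et al. (2008); Chen et al. (2022) | fixed | covariance domination | a point |
| Lee and Lim (2026) | fixed sampling law | joint spectral radius below 1 | a point |
| Meyn (2024); Liu et al. (2025, 2026) | tamed Gibbs | none | a ball, even if $\eta=0$ |
| Theorem 6(a) | twin | realizability | $w_*$ |
| Theorem 6(b) | twin | none | within $C\eta^\theta$ of $w_*$ |

*Table 1: Guarantees for the unmodified linear Q-learning update. Excitation and regularity conditions are omitted.*

The proof starts from one elementary fact.

**Lemma 7.** *If $\hat a$ maximizes $\max\{q_w(s,\cdot),q_u(s,\cdot)\}$, then both $V_w(s)$ and $V_u(s)$ lie between $q_w(s,\hat a)$ and $q_u(s,\hat a)$. In particular,*

$$|V_w(s)-V_u(s)|\le|x(s,\hat a)^\top(w-u)|,\qquad0\le V_w(s)-q_w(s,\hat a)\le\|w-u\|.$$

**Proof.** The larger of $q_w(s,\hat a)$ and $q_u(s,\hat a)$ equals $\max\{V_w(s),V_u(s)\}$. Also $V_w(s)\ge q_w(s,\hat a)$ and $V_u(s)\ge q_u(s,\hat a)$. ∎

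Thus the learners disagree about the next target by no more than they disagree about the next selected action. This property is what makes on-policy temporal difference learning contract (Tsitsiklis and Van Roy, 1997).

To use it, put $\bar\gamma=\gamma/\sqrt{1-\epsilon}<1$. Let $n$ be the least multiple of $N$ with $(1-\bar\gamma)n\lambda\ge4$. Choose $r\in(0,1]$ with $\sup_{s,a}p(\mathcal N_{8r}\mid s,a)\le1/n$. Finally, set $Y_{t+1}=(S_t,A_t,R_{t+1},S_{t+1})$ and

$$H(v,Y_{t+1})=\big(R_{t+1}+\gamma V_v(S_{t+1})-q_v(S_t,A_t)\big)x(S_t,A_t).$$

Here $\mathcal F_t$ contains $S_t$ and $\hat A_t$, but not $A_t$.

**Lemma 8.** *Let $v\in\mathbb R^d$ and $b\ge0$ be $\mathcal F_t$-measurable. Put $y=w_t-v$ and*

$$\Delta_i=V_{w_t}(S_{t+i})-V_v(S_{t+i}),\qquad\hat f_i=x(S_{t+i},\hat A_{t+i})^\top y.$$

*Suppose $|\Delta_i|\le|\hat f_i|+b$ whenever $1\le i<n$ and $S_{t+i}\notin\mathcal N_{8r}$. Then*

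$$\langle y,\,h_t(w_t)-h_t(v)\rangle\le-2\|y\|^2+nb\|y\|.$$

**Proof.** Let $f_i=x(S_{t+i},A_{t+i})^\top y$. The left side equals

$$\mathbb E_t\sum_{i=1}^n\big(\gamma f_{i-1}\Delta_i-f_{i-1}^2\big).$$

Every $|f_i|$ and $|\Delta_i|$ is at most $\|y\|$. So the product with $i=n$ contributes at most $\|y\|^2$. By the choice of $r$, the products with $i<n$ and $S_{t+i}\in\mathcal N_{8r}$ together contribute at most $\|y\|^2$ in expectation. Each remaining product satisfies

$$\gamma f_{i-1}\Delta_i\le\tfrac{\bar\gamma}{2}\big(f_{i-1}^2+(1-\epsilon)\hat f_i^2\big)+b\|y\|.$$

The action $\hat A_{t+i}$ is taken with conditional probability at least $1-\epsilon$, so $(1-\epsilon)\mathbb E_t\hat f_i^2\le\mathbb E_tf_i^2$. The total is therefore at most

$$-(1-\bar\gamma)\,\mathbb E_t\sum_{i=0}^{n-1}f_i^2+2\|y\|^2+nb\|y\|.$$

Assumption 5.1, applied to $n/N$ consecutive windows, gives $\mathbb E_t\sum_{i<n}f_i^2\ge n\lambda\|y\|^2$. The choice of $n$ completes the proof. ∎

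**Proof of Theorem 6.** We verify the assumptions of Section 4, choosing $L$ large enough at the end. The map $H(\cdot,y)$ is 2-Lipschitz, $\|H(w_*,y)\|\le1+2\|w_*\|$, and $\eta\le1/(1-\gamma)$.

Fix a window $(t,t+n]$ with no reset. For $i\le n$,

$$\|w_{t+i}-w_t\|+\|u_{t+i}-u_t\|\le\omega:=C\alpha_t(1+e_t+g_t),$$

where $C$ does not depend on $L$. Terms of order $\omega e_t$ and $\omega g_t$ are absorbed by $\mathrm{err}_t$.

**(A1).** The Bellman optimality operator fixes $q_*$ and is a $\gamma$-contraction in the supremum norm. Given any state and action, the temporal difference error at $w_*$ therefore has mean at most $2\eta$ in absolute value. Hence $\|h_t(w_*)\|\le2n\eta$.

**(A2).** Apply Lemma 7 to the weights at time $t+i$, and then replace them by the weights at time $t$. This gives the hypothesis of Lemma 8 with $v=u_t$ and $b=2\omega$.

**(A3).** Take $v=w_*$. For $s=S_{t+i}\notin\mathcal N_{8r}$ and $\hat a=\hat A_{t+i}$,

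$$\Delta_i-\hat f_i=\big[V_{w_t}(s)-q_{w_t}(s,\hat a)\big]-\big[V_{w_*}(s)-q_{w_*}(s,\hat a)\big].\tag{2}$$

By Lemma 7, the first bracket lies in $[0,g_t+3\omega]$. The second lies in $[0,\mathrm{gap}(s,\hat a)+2\eta]$.

Suppose $e_t,g_t,\eta,\omega$ are all at most $r$. Then $q_{w_t}$, $q_{w_*}$, and $\max\{q_{w_{t+i}},q_{u_{t+i}}\}$ are all within $4r$ of $q_*$. Their maximizers at $s$ have gap at most $8r$, and so they are optimal because $s\notin\mathcal N_{8r}$.

In every other case we use $\mathrm{gap}(s,\hat a)\le2/(1-\gamma)$. Combining the cases,

$$\mathrm{gap}(s,\hat a)\le C\big(\mathbf 1\{e_t>r\}+g_t+\eta+\omega\big).$$

Lemma 8 with $b$ of this form gives (A3).

**(A4).** Suppose optimal actions are unique and $e_t,g_t\le r$. If also $\eta,\omega\le r$, the three maximizers above coincide. Both brackets in (2) then vanish, and we may take $b=0$. Otherwise $g_t\le\eta+\omega$, so $g_t$ can be absorbed into the other terms of $b$. ∎

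The burn-in in Theorem 3 comes from waiting for a fortunate reset. Some exponential wait is necessary for any bound that does not depend on the numbers of states and actions.

**Proposition 9.** *Let $\gamma\ge1/2$, let $\epsilon>0$, and let $d$ be large. There are $m\ge e^{d/300}$ finite MDPs with common features and the following properties. Each is realizable with $\|w_*\|=1$, has unique optimal actions with all other gaps at least $1/16$, and satisfies Assumption 5.1 with $N=1$ and $\lambda=\epsilon/(64d)$. For every algorithm that outputs $\hat w$ after $t$ interactions, one of these MDPs has*

$$\Pr(\|\hat w-w_*\|\le1/2)\le(t+1)/m.$$

The construction has $m$ actions. It is a discounted adaptation of those of Weisz et al. (2021) and Wang et al. (2021), and appears in Appendix B.

## 6. Related Work

**Linear Q-learning.** The condition of Chen et al. (2022) is $\gamma^2\mathbb E[\max_aq_w(S,a)^2]<\mathbb E[q_w(S,A)^2]$ for all $w\ne0$. It asks one fixed policy to control every direction at once, and for tabular features it forces $\gamma^2<1/|\mathcal A|$. Lemma 7 controls only the direction $w_t-u_t$, by adapting the policy to it. Meyn (2024) introduced the use of a nearly greedy policy to control the size of the target, and Lemma 7 extends that idea to the difference of two targets. Other works obtain guarantees by changing the update through target networks, truncation, regularization, or second-order steps (Zhang et al., 2021; Zanette and Wainwright, 2022; Chen et al., 2023).

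**Optimism, ensembles, and resets.** The ingredients of the twin policy are familiar. Acting on the maximum of several value functions appears in generalized policy improvement (Barreto et al., 2017) and in optimistic sampling (Ishfaq et al., 2021). Ensembles trained on shared data are used by Osband et al. (2016), and resets by Nikishin et al. (2022) and Kim et al. (2023). What we add is the contraction between the two learners and its consequence for global convergence. Randomly switched dynamics with a common equilibrium are studied in another setting by Benaïm and Strickler (2019).

**Learning under realizability.** Xie and Jiang (2021) identify $q_*$ from batch data through an explicit tournament between pairs of candidates, which $q_*$ cannot lose. Lemma 5(b) has a similar logic, but here the Q-learning dynamics settle each contest.

## 7. Conclusion

With a suitable behavior policy, realizability and excitation suffice for the original linear Q-learning update to converge to $q_*$ in every finite MDP, and in general state spaces when near ties are rare. No monotone policy has this property. In our approximate version, the limiting ball is centered at the best approximation of $q_*$ and shrinks to a point with the approximation error.

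The result concerns convergence rather than efficiency. Our constants can be exponential in the window length $n$, so the bound $C\eta^\theta$ is informative only for very small $\eta$. We also do not prove convergence to a point when $\eta>0$. It remains open whether these constants can be made polynomial, and which additional structure permits a polynomial burn-in.

## Appendix A. Proof of Section 4

### A.1 Estimates for One Window

Fix a window $(t,t+n]$ with no reset and put $T=\alpha_t$. A prime denotes the value at time $t+n$. Assumption 4.1 and $\alpha_t-\alpha_{t+n}\le CT^2$ give

$$\max_{i\le n}\|w_{t+i}-w_t\|\le CT(1+e_t),\qquad\Big\|w'-w_t-T\sum_{i=1}^nH(w_t,Y_{t+i})\Big\|\le CT^2(1+e_t).\tag{3}$$

These bounds on $w$ hold even across a reset. Within the window, the same bounds hold for $u$ with $\tilde e_t\le e_t+g_t$ in place of $e_t$. By the Lipschitz property, $w-u$ moves by at most $CTg_t$. Hence each $y\in\{e_t^2,\tilde e_t^2,g_t^2,z_t\}$ satisfies

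$$|y'-y|\le CT(1+\sqrt y)(\sqrt y+T).\tag{4}$$

Expand the squares using (3). Conditions (A1)–(A3) and the inequality $ab\le a^2+b^2/4$ give

$$\mathbb E_t[(e')^2]\le(1-2T)e_t^2+2L^2Tg_t^2+CT\big(\eta^2+\mathbf 1\{e_t>r\}\big)+CT^2(1+z_t),\tag{5}$$

$$\mathbb E_t[(g')^2]\le(1-4T)g_t^2+CT^2(1+z_t).\tag{6}$$

Adding $L^2$ times (6) to (5) gives, for small $T$,

$$\mathbb E_t[z']\le(1-T)z_t+CT\big(\eta^2+\mathbf 1\{e_t>r\}\big)+CT^2.\tag{7}$$

For $\eta=0$ this implies (RS-Gated). Using only (A1) and the Lipschitz property, we also obtain

$$\mathbb E_t[y']\le(1+CT)y+CT\eta^2+CT^2\qquad\text{for }y\in\{e_t^2,\tilde e_t^2\}.\tag{8}$$

### A.2 Proof of Lemma 5

Fix a phase covered by the lemma and condition on $\mathcal F_{t_k}$. Abbreviate $D=D_k$, $\varphi=\varphi_k$, and $\psi=\psi_k$.

The subscript $(j)$ denotes the grid time $t_k+jn$, and $J$ is the last index with $t_k+Jn<t_{k+1}$. Put $T_j=\alpha_{(j)}$ and $\tau_j=\sum_{i<j}T_i$. By Assumption LR, $\tau_J\ge ck^{\beta(1-\nu)-1}-1$. For $k\ge C$, therefore, all $T_j$ are small and

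$$\exp(-\tau_J/2)\le\alpha_{t_k}\le\varphi.\tag{9}$$

We apply Theorem 1 at most six times per phase. At grid time $t$ we take $\ell=\ln(6(t+3)^2/\delta)$, so the deviation term is at most $C\varphi$. The total failure probability over all phases is at most $\delta\sum_{t\ge0}(t+3)^{-2}<\delta/2$. We work outside this exceptional event.

By (3), every time $t$ in the phase satisfies $e_t^2\le C(e_{(j)}^2+\varphi)$, where $(j)$ is the latest grid time not after $t$. It is thus enough to prove bounds on the grid.

**Step 1: boundedness.** Let $C_1$ bound the factor $C(\eta^2+1)$ in (7). Stop at $J$, or earlier if $z_{(j)}>(2+2C_1)D$. By (4) and (7), Theorem 1 applies to $z_{(j)}/D$ with $\xi=C_1/D$ and with $G$ independent of $D$. Up to and including the stopping time,

$$z_{(j)}\le D\exp(-\tau_j/2)+2C_1+CD\varphi.\tag{10}$$

For small $\varphi$, the right side is below the threshold. So (10) holds for all $j\le J$. Together with (9), this proves (a).

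**Step 2: the iterates merge.** With the same stopping time, apply Theorem 1 to $g_{(j)}^2/D$, using (4) and (6). For all $j\le J$,

$$g_{(j)}^2\le D\exp(-\tau_j/2)+CD\varphi.\tag{11}$$

**Step 3: an iterate near $w_*$ leaves slowly.** Let $\Lambda=C+2$, with $C$ from (8). Then $\exp(-\Lambda T)(1+CT)\le1-T$ for $T\le1/2$.

Apply Theorem 1 to $\exp(-\Lambda\tau_j)e_{(j)}^2$, stopped at $J$ or when $e_{(j)}>1$. Its hypotheses follow from (4) and (8). We obtain

$$\min\{e_{(j)}^2,1\}\le C\exp(\Lambda\tau_j)\big(e_{(0)}^2+\eta^2+\varphi\big).\tag{12}$$

If the process stops early, the right side already exceeds 1 and is increasing in $j$. So (12) holds for all $j\le J$. The same argument gives (12) for $\tilde e$.

**Step 4: capture.** Put $\kappa=2\Lambda$ and assume the hypothesis of (b), with $c$ small. Let $j_*$ be the first index with

$$(L^2+2)D\exp(-\tau_j/2)\le r^2/8.$$

This index is $\mathcal F_{t_k}$-measurable. It is at most $J$, by (9) and $D\varphi\le c$. By minimality, $\exp(\tau_{j_*}/2)\le CD$.

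The triangle inequality gives $z_t\le2\min\{e_t^2,\tilde e_t^2\}+(L^2+2)g_t^2$. Use (11), and use (12) for the iterate that started closer to $w_*$. For that iterate the right side of (12) at $j_*$ is below 1, so

$$z_{(j_*)}\le CD^\kappa\big(\min\{e_{(0)}^2,\tilde e_{(0)}^2\}+\eta^2+\varphi\big)+r^2/8+CD\varphi\le r^2/2.$$

Now apply Theorem 1 to $z_{(j)}$ from index $j_*$, stopping at $J$ or when $z_{(j)}>r^2$. Before that time the indicator in (7) vanishes. Hence

$$z_{(j)}\le\tfrac{r^2}{2}\exp\big(-(\tau_j-\tau_{j_*})/2\big)+C(\eta^2+\varphi).$$

The right side is at most $r^2$, so the process does not stop early. For $j_*\le j\le J$ we conclude that

$$z_{(j)}\le r^2,\qquad z_{(j)}\le CD\exp(-\tau_j/2)+C(\eta^2+\varphi).\tag{13}$$

Taking $j=J$ and using (9) proves (b).

**Step 5: the error within the phase.** Assume $D^\kappa\psi\le c$, so that Step 4 applies. For $j\le j_*$, (12) gives $e_{(j)}^2\le CD^\kappa\psi$. For $j\ge j_*$, (12) and (13) give

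$$e_{(j)}^2\le C\min\{\exp(\Lambda\tau_j)\psi,\ D\exp(-\tau_j/2)\}+C\psi\le CD\psi^\theta,\qquad\theta=\frac1{1+2\Lambda}.$$

The last step uses $\min\{a,b\}\le a^\theta b^{1-\theta}$, in which the exponentials cancel.

Under (A4), the term $2L^2Tg_t^2$ is absent from (5) while $z_t\le r^2$. Apply Theorem 1 to $e_{(j)}^2$ from index $j_*$, with the stopping time of Step 4. This gives

$$e_{(j)}^2\le e_{(j_*)}^2+C(\eta^2+\varphi)\le CD^\kappa\psi,$$

so we may take $\theta=1$. This proves (c). ∎

### A.3 Proof of Corollary 4

The almost sure claim follows from Theorem 3, since $\delta$ is arbitrary.

For the moments, (4) gives $|z'-z_t|\le CT(1+z_t)$. Taylor's theorem and (7) then give, for small $T$,

$$\mathbb E_t[(1+z')^p]\le(1-T/2)(1+z_t)^p+C_pT.$$

In every sufficiently late phase, therefore,

$$\mathbb E(1+z_{(j)})^p\le\exp(-\tau_j/2)\,\mathbb ED_k^p+C_p.$$

The remaining steps and the bounded reset multiply $1+z$ by at most a constant. Since $\tau_J\to\infty$ as $k\to\infty$, the sequence $\mathbb ED_k^p$ is bounded. Hence $\sup_t\mathbb Ee_t^{2p}<\infty$.

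Apply Theorem 3 with $\delta=t^{-2p}$. For large $t$, its burn-in is smaller than $t$. By the Cauchy-Schwarz inequality, the exceptional event contributes $O(1/t)$ to $(\mathbb Ee_t^p)^{1/p}$. On its complement, $e_t\le C\eta^\theta+O((\alpha_t\ln t)^{\theta/2})$. ∎

## Appendix B. Proof of Proposition 9

Take the union $v_1,\dots,v_m$ of $\lceil e^{d/300}\rceil$ independent, uniformly random orthonormal bases of $\mathbb R^d$. Vectors from different bases satisfy $\Pr(|\langle v_a,v_b\rangle|>1/8)\le2e^{-d/128}$. For large $d$, a union bound gives a realization with $|\langle v_a,v_b\rangle|\le1/8$ for all $a\ne b$. Also $\frac1m\sum_av_av_a^\top=I/d$.

Let the states be $0,\dots,m$ and the actions $1,\dots,m$, and put $v_0=0$. Define

$$c_{sa}=\tfrac14+\langle v_s,v_a\rangle\ \ (s\ne a),\qquad c_{aa}=\tfrac14,\qquad x(s,a)=c_{sa}v_a.$$

Since $c_{sa}\in[1/8,3/8]$, Assumption 5.1 holds with the stated constants.

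The $j$-th MDP is defined as follows.

- An action $a\ne j$ pays $-\gamma/4$. It leads to state $a$ with probability $c_{sa}/\gamma$, and to state 0 otherwise.
- Action $j$ pays $c_{sj}-\gamma/4$ and leads to state 0.

We check that $w_*=v_j$. We have $q_{v_j}(s,j)=c_{sj}\ge1/8$, while $q_{v_j}(s,a)\le3/64$ for $a\ne j$. So $V_{v_j}(s)=c_{sj}$, and in particular $V_{v_j}(0)=1/4$. For $a\ne j$, the Bellman backup equals

$$-\tfrac\gamma4+c_{sa}c_{aj}+\tfrac{\gamma-c_{sa}}4=c_{sa}\langle v_a,v_j\rangle=q_{v_j}(s,a).$$

For $a=j$ it equals $c_{sj}$. Hence $q_*=q_{v_j}$, and all suboptimal gaps are at least $5/64$.

Now draw $j$ uniformly. Couple the run with a run in a reference MDP where every action follows the first rule. The reference run is independent of $j$, and the two runs agree until action $j$ is played. This happens within $t$ steps with probability at most $t/m$.

The vectors $v_a$ are more than distance 1 apart. The reference output is therefore within $1/2$ of $v_j$ with probability at most $1/m$. The average success probability is at most $(t+1)/m$, so the bound holds for some $j$. ∎
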